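# Approximate matrix multiplication with cancellation and without quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk algorithms of Cohen–Lewis ('99) and Apers–Cornelissen–Wang ('25) approximate a product $A_1\cdots A_k$ in a time governed by $\bar A_1\cdots\bar A_k$, where the bar takes entry-wise absolute values. This ignores all cancellation, and can lose a factor exponential in $k$. We show that a constant number of absolute values suffices: five classically and nine quantumly, for arbitrary real matrices and any $k$. We also implement the quantum algorithms as ordinary circuits, with neither QRAM nor QROM. Finally, we give a classical max-norm bound that dominates the two incomparable earlier ones. For two doubly stochastic matrices it lowers the dependence on the precision from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$.

## 1 Introduction

According to a recent preprint [Ope26], two $n\times n$ matrices can be multiplied exactly with $n^{9/4+o(1)}$ operations. Sampling can be faster when an approximation is enough.

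**Definition 1.1** (Approximate matrix multiplication). The input consists of $A_1,\dots,A_k\in\mathbb R^{n\times n}$ and $\varepsilon>0$. Write $P=A_1\cdots A_k$. The *max-norm problem* asks for $C$ with $\|C-P\|_{\max}\le\varepsilon$, and the *Frobenius problem* asks for $\|C-P\|_F\le\varepsilon$.

Let $M=\bar A_1\cdots\bar A_k$, and let $W=\|M\|_{1,1}$ be the sum of its entries. Cohen and Lewis [CL99] estimate $P$ by sampling paths through the factors. Apers, Cornelissen and Wang [ACW25, Theorem 1.2] refine this method and speed it up quantumly. Their four run-times are shown in Table 1.

These run-times do not see cancellation between paths. To capture it, cut the sequence $A_1,\dots,A_k$ into $r$ consecutive, possibly empty, blocks, and let $B_1,\dots,B_r$ be the signed products of the blocks. Maximizing over all such splittings, define
$$\Phi_r=\max\|\bar B_1\cdots\bar B_r\|_{1,1},\qquad \Psi_r=\max\|\bar B_1\cdots\bar B_r\|_{1,2}.$$
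Here $\|\cdot\|_{1,2}$ is the $\ell_2$-norm of the vector of absolute row sums. The triangle inequality gives
$$\|P\|_{1,1}=\Phi_1\le\Phi_2\le\dots\le W,\qquad \Psi_r\le\|M\|_{1,2}.$$
For fixed $r$, the ratio $W/\Phi_r$ can be exponential in $k$ (Section 5).

Our contributions are the following.

- We replace $W$ by $\Phi_5$ in the classical Frobenius bound, and by $\Phi_9$ in both quantum bounds. We also replace $\|M\|_{1,2}$ by $\Psi_5$ in the Cohen–Lewis bound.
- We remove the quantum memory assumption, for every $k$ and at only polylogarithmic cost.
- We improve the classical max-norm bound, already for two nonnegative matrices.

| Problem | Earlier run-time | Theorem 1.2 | Theorem 1.3 |
|---|---|---|---|
| Classical, Frobenius | $kW^2/\varepsilon^2$ | $k^2\Phi_5^2/\varepsilon^2$ | |
| Classical, max-norm | $kW\Vert M\Vert_{\max}/\varepsilon^2$, or $k\Vert M\Vert_{1,2}^2/\varepsilon^2$ [CL99] | $k^2\Psi_5^2/\varepsilon^2$ | $k\sum_i m_ir_i/\varepsilon^2$ |
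| Quantum, max-norm | $kW/\varepsilon$, QRAM | $k\Phi_9/\varepsilon$, circuit | $kW/\varepsilon$, circuit |
| Quantum, Frobenius | $knW/\varepsilon$, QRAM | $kn\Phi_9/\varepsilon$, circuit | $knW/\varepsilon$, circuit |

**Table 1.** Run-times up to polylogarithmic factors. Earlier bounds are from [ACW25] unless marked. The numbers $m_i$ and $r_i$ are the sum and the maximum of row $i$ of $M$. We omit an additive term, which is at most $k^5n^2$ for Theorem 1.2 and is $kn^2$ otherwise. No entry uses fast matrix multiplication.

The other main approach is sketching [Sar06, DKM06], whose cost depends on a product of norms. For two factors there are also bounds in terms of $\|P\|_F$ [Pag13, UW26] or the approximate sparsity of $P$ [BFN26]. Those depend on different parameters and do not imply ours.

### 1.1 Random walk algorithms with cancellation

One could try to keep cancellations by multiplying two factors at a time. However, the sampling error of each step then becomes input to all later steps. This works when the partial products have small operator norms, but a bound on $\Phi_r$ gives no such control.

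We instead write $P=UL^{-1}V$ for a block bidiagonal matrix $L$. For arbitrary matrices $X$ and $Y$, expanding the last term verifies that
$$P=(XV+UY-XLY)+(U-XL)\,L^{-1}\,(V-LY).\tag{1}$$
The first bracket is a product of three explicit matrices, whatever $k$ is. The remainder is bilinear in two residuals. We find $X$ and $Y$ by a multiplicative weights procedure that reduces the residuals while confining $X$ and $Y$ to weighted $\ell_1$-balls. Errors therefore cannot build up along the product. The main work is to choose weights that make the remainder small and the three-factor product cheap to sample.

**Theorem 1.2** (Simplified version of Theorems 4.5 and 4.7). For all real inputs, the Frobenius and max-norm problems have classical algorithms with respective run-times
$$\widetilde O\Big(k^4n^2+\frac{k^2\Phi_5^2}{\varepsilon^2}\Big)\quad\text{and}\quad\widetilde O\Big(k^4n^2+\frac{k^2\Psi_5^2}{\varepsilon^2}\Big).$$
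They have quantum algorithms in the circuit model with respective run-times
$$\widetilde O\Big(k^5n^2+\frac{kn\Phi_9}{\varepsilon}\Big)\quad\text{and}\quad\widetilde O\Big(k^5n^2+\frac{k\Phi_9}{\varepsilon}\Big).$$
All four succeed with high probability, and none needs to be given $\Phi_r$ or $\Psi_r$.

Identity (1) is the adjoint error correction of numerical analysis [PG00], and is close in spirit to bidirectional estimators [BL15]. Our linear solver adapts sampling algorithms for matrix games [GK95, CHW12, CJST20]. In particular, its update rule is that of [CHW12]. Cancellation between signed walkers is also exploited in computational physics [BTA09, LW17].

### 1.2 Refinements of the Cohen–Lewis algorithm

Our second result applies even when there is no cancellation.

**Theorem 1.3** (Simplified version of Theorems 3.1 and 3.2). Both quantum run-times of [ACW25, Theorem 1.2] are attained in the circuit model. Classically, the max-norm problem can be solved in time $\widetilde O(kn^2+k\sum_i m_ir_i/\varepsilon^2)$. For two doubly stochastic matrices, it can be solved in expected time $\widetilde O(n^2+n/\varepsilon^{4/3})$.

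Section 5 of [ACW25] suggests a trade-off between run-time and the strength of the memory model. The first statement shows that their quantum run-times need no such trade-off. It combines multidimensional amplitude estimation [Ape21, CHJ22] with parallel phase accumulation [OWY25] and look-ups by sorting [BBG+13]. A related use of parallel phase estimation appears in [HKW25].

The quantity $\sum_i m_ir_i$ is identified in [ACW25, Section 3.1] as the cost of an ideal sampling distribution, which they do not compute. The exponent $4/3$ comes from treating large terms exactly and sampling only the small ones, an idea used in [CP12, LW17].

### 1.3 Discussion

Theorem 1.2 has a larger additive term than [ACW25], and classically it has $k^2$ in place of $k$. Interleaving the algorithms gives the minimum of the bounds. For nonnegative matrices we have $\Phi_r=W$, and only Theorem 1.3 gives a gain. We do not know whether five and nine blocks are necessary. Nor do we know whether the bound $\sum_i m_ir_i$ has a version with constantly many blocks.

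## 2 Preliminaries

### 2.1 Notation

We write $A_{i\bullet}$ and $A_{\bullet j}$ for rows and columns, $e_v$ for a standard basis vector, and $\mathbf 1$ for the all-ones column. Inequalities and reciprocals of vectors are entry-wise. "With high probability" means with probability at least $1-\delta$. The notation $\widetilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

### 2.2 Computational model

As in [ACW25], classical computation takes place on a RAM with exact real arithmetic. We also charge unit cost for square roots and for drawing uniform, geometric and Cauchy variables.

In the *circuit model*, the classical computer writes down a circuit of one- and two-qubit gates, runs it on $|0\cdots0\rangle$, and reads the measurement outcome. The run-time counts all classical steps and all gates. There are no quantum memory gates. We place no restriction on connectivity or on the number of qubits.

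### 2.3 Classical subroutines

**Lemma 2.1** (Bernstein's inequality). Consider a sum of independent random variables, each of absolute value at most $\theta$, with total variance at most $\sigma^2$. It deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2\sigma^2+4\theta t/3))$.

In the next lemma and in Theorem 3.2, the factors may be rectangular, $A_\ell\in\mathbb R^{n_{\ell-1}\times n_\ell}$. We let $S_\ell$ count the nonzero entries, rows and columns of $A_\ell$, and put $S=\sum_\ell S_\ell$.

**Lemma 2.2** (Path sampling; [CL99], [ACW25, Theorem 3.1 and Lemma 3.3]). In time $O(S)$ one can compute all $m_i$ and prepare a $k$-step random walk with the following properties. Started at a row $i$ with $m_i>0$, it returns a column $j$ and a sign $\sigma$ such that
$$\Pr[j]=M_{ij}/m_i,\qquad \mathbb E[m_i\sigma e_j^T]=P_{i\bullet}.$$
Step $\ell$ is a binary search in a table of $O(S_\ell)$ cumulative probabilities.

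If $i$ is drawn with probability $m_i/W$, then $W\sigma e_ie_j^T$ has mean $P$, and its $(i,j)$ entry has variance at most $WM_{ij}$. Take an entry-wise median of means of $T$ samples each. With high probability its error in every entry is at most $2\sqrt{WM_{ij}/T}$. This solves the Frobenius problem in time
$$\widetilde O(S+n_0n_k+kW^2/\varepsilon^2).\tag{2}$$

**Lemma 2.3** (Norm sketches [AMS96, Ind06]). Suppose that a matrix with at most $t$ rows and columns can be multiplied with a vector in time $t$. In time $\widetilde O(t)$, with high probability, one can estimate the $\ell_1$-norm and the $\ell_2$-norm of every row. Each estimate lies between the true value and twice that value.

**Lemma 2.4** (Batched look-ups; cf. [BBG+13]). Given a table of $s$ words and $N$ addresses, all of polylogarithmic length, a Boolean circuit of size $\widetilde O(s+N)$ returns the $N$ addressed words.

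*Proof.* Use a sorting network [Bat68] to sort the entries and requests together by address, placing each entry before its requests. One pass copies into each request the word of its predecessor. A second sort restores the original order. ∎

### 2.4 Quantum subroutines

**Theorem 2.5** ([GAW19, Theorem 14]). Let $O$ be a unitary controlled by a register $y$. Suppose that on zero-initialized work qubits it sets a flag qubit to $1$ with probability $\phi(y)$. Then the map $|y\rangle|0\rangle\mapsto e^{\mathrm i\phi(y)}|y\rangle|0\rangle$ can be implemented to error $\eta$ with $O(\log(1/\eta))$ possibly controlled calls to $O$ and $O^\dagger$.

The construction is a linear combination of powers of the Grover operator. Its remaining gates act only on work qubits, and their number is polynomial in $\log(1/\eta)$ and near-linear in the number of work qubits.

## 3 The Cohen–Lewis algorithm revisited

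### 3.1 Classical algorithm

**Theorem 3.1.** With high probability, the max-norm problem can be solved:

(a) for any $k$, in time $\widetilde O(kn^2+k\sum_i m_ir_i/\varepsilon^2)$;

(b) for two factors $A,B$, in expected time $\widetilde O(n^2+\sum_i m_i(1+t_i)/\varepsilon)$, where
$$t_i=\min\Big\{\frac{r_i}{\varepsilon},\ \Big(\frac{H_i}{\varepsilon}\Big)^{1/3},\ \sqrt n\Big\},\qquad H_i=\|A_{i\bullet}\|_1\max_j\|B_{\bullet j}\|_1.$$

*Proof.* Let $\Lambda$ be a sufficiently large multiple of $\log(n/\delta)$.

(a) Average $\lceil m_i/\theta\rceil$ walks from row $i$. In entry $(i,j)$ the summands are bounded by $\theta$, and the total variance is at most $\theta M_{ij}$.

First do this without signs and with $\theta=\varepsilon/\Lambda$. By Lemma 2.1, the result satisfies $|\hat M_{ij}-M_{ij}|\le(M_{ij}+\varepsilon)/2$ for all $i,j$. Hence $\hat r_i=2\max_j\hat M_{ij}+\varepsilon$ lies in $[r_i,\,3r_i+2\varepsilon]$.

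Now repeat with signs and with $\theta=\varepsilon^2/(\Lambda\hat r_i)\le\varepsilon/\Lambda$. Every variance is at most $\varepsilon^2/\Lambda$, so Lemma 2.1 gives error at most $\varepsilon$.

Row $i$ uses $\widetilde O(1+m_i/\varepsilon+m_ir_i/\varepsilon^2)$ walks. If $r_i\le\varepsilon$ then $m_i/\varepsilon\le n$, and otherwise $m_i/\varepsilon\le m_ir_i/\varepsilon^2$.

(b) Define $\hat t_i$ like $t_i$, with $\hat r_i$ in place of $r_i$. For row $i$, put $\theta=\varepsilon/(\Lambda(1+\hat t_i))$. Keep each term $w=A_{iu}B_{uj}$ independently with probability $\min\{1,|w|/\theta\}$, and divide it by that probability.

Terms with $|w|\ge\theta$ are exact, and the other rescaled terms are bounded by $\theta$. The variance of entry $(i,j)$ is at most
$$\theta\sum_u\min\{|A_{iu}B_{uj}|,\theta\}\le\min\{\theta r_i,\ \theta^{3/2}H_i^{1/2},\ \theta^2n\}\le\varepsilon^2/\Lambda.$$
The bound involving $H_i$ uses $\min\{|w|,\theta\}\le\sqrt{|w|\theta}$ and Cauchy–Schwarz. Lemma 2.1 again gives error at most $\varepsilon$.

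To generate the sample, we use sorted subset sampling [BP17]. Sort each row of $\bar B$ once. For fixed $(i,u)$, the probabilities are then ordered as $p_1\ge\dots\ge p_n$. In each range $2^s\le j<2^{s+1}$, propose positions with probability $p_{2^s}$ by geometric skips, and accept position $j$ with probability $p_j/p_{2^s}$. The expected number of proposals is at most $\sum_s2^sp_{2^s}\le2\sum_jp_j$. Thus row $i$ costs $\widetilde O(n+m_i/\theta)$. ∎

For doubly stochastic matrices, $m_i=H_i=1$. This gives the exponent $4/3$.

### 3.2 Quantum algorithm

**Theorem 3.2.** In the circuit model, the max-norm problem can be solved with high probability in time $\widetilde O(S+n_0n_k+kW/\varepsilon)$.

*Proof.* If $W\le\varepsilon$, output zero. Otherwise, consider the outcome $(i,j,\sigma)$ of a walk started at $i$ with probability $m_i/W$. We have
$$P_{ij}=W\big(\Pr[i,j,+]-\Pr[i,j,-]\big).$$
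Round all cumulative probabilities to $O(\log(SW/\varepsilon))$ bits. The outcome becomes a function $F(z)$ of $\widetilde O(k)$ uniform bits. Its law $\nu$ is within $\varepsilon/(4W)$ of the original in total variation. It therefore suffices to estimate every $\nu_o$ to within $\varepsilon/(4W)$.

*Estimation.* Let $N=\Theta(W/\varepsilon)$ be a power of two with $2\pi/N\le\varepsilon/(4W)$. For each of the $2n_0n_k$ outcomes $o$, prepare a register $y_o$ in uniform superposition over $\{0,\dots,N-1\}$.

Let $O$ apply Hadamard gates to registers $z$ and $z'\in\{0,\dots,N-1\}$, and then flip a flag if $z'<y_{F(z)}$. The flag is set with probability $\phi(y)=\sum_o\nu_oy_o/N$.

Apply $N$ copies of the circuit from Theorem 2.5, with $\eta=1/(100N)$ and with separate work qubits. Up to error $1/100$, the $y$-registers are then in the state
$$\bigotimes_o\frac1{\sqrt N}\sum_{y_o=0}^{N-1}e^{\mathrm i\nu_oy_o}|y_o\rangle.$$
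Apply an inverse Fourier transform to each register and measure. By the usual analysis of phase estimation, each $\nu_o$ is obtained to within $2\pi/N$ with probability at least $8/\pi^2-0.02>3/4$. Medians of $O(\log(n_0n_k/\delta))$ runs are correct for all $o$ with high probability.

*Gate count.* Every operation in a copy acts on that copy's work qubits and uses $y$ only as a control. Operations from different copies therefore commute. We may thus run the copies in lockstep, so that they make $O(\log N)$ joint calls to $O$ or $O^\dagger$.

A joint call evaluates the predicate $z'<y_{F(z)}$ on $N$ pairs $(z,z')$, all with the same $y$. By Lemma 2.4, advancing all $N$ walks through layer $\ell$ takes $\widetilde O(S_\ell+N)$ Boolean gates, with the table hard-wired. Choosing the starting rows is similar. Fetching the $N$ values $y_{F(z)}$ takes $\widetilde O(n_0n_k+N)$ gates.

Evaluate this Boolean circuit reversibly, add its outputs to the flags, and uncompute. For a controlled call, only the Hadamard gates and the additions to the flags need controls. Each joint call thus costs $\widetilde O(S+n_0n_k+kN)$. All remaining gates, and the time to write the circuit down, obey the same bound. ∎

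Running this algorithm with precision $\varepsilon/\sqrt{n_0n_k}$ solves the Frobenius problem. This completes the proof of Theorem 1.3.

## 4 Algorithms with cancellation

Let $d=(k+1)n$. Let $L\in\mathbb R^{d\times d}$ have blocks indexed by $0,\dots,k$, with identity blocks on the diagonal, $-A_\ell$ in position $(\ell-1,\ell)$, and zeros elsewhere. The inverse $G=L^{-1}$ is block upper triangular, and its $(s,t)$ block is $A_{s+1}\cdots A_t$. Let $U\in\{0,1\}^{n\times d}$ select block $0$, and let $V\in\{0,1\}^{d\times n}$ select block $k$. Then
$$P=UGV,\qquad \bar L\ge I,\qquad \bar G\ge I.$$

The matrix $\bar L$ has at most $2k+1$ nonzero blocks. Expanding the next product block by block gives at most $(2k+1)^s$ terms, each a splitting into $2s+1$ blocks. Hence
$$W_s:=\mathbf 1^TU\bar G(\bar L\bar G)^sV\mathbf 1\le(2k+1)^s\,\Phi_{2s+1}.\tag{3}$$

We never compute $\bar G$. However, for $h\ge0$, the entries of $\bar Gh$ are the $\ell_1$-norms of the rows of $G\operatorname{diag}(h)$. Back substitution multiplies this matrix with a vector in time $O(kn^2)$, so Lemma 2.3 applies. The same holds for the transpose.

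Consequently, suppose $x$ is obtained from known nonnegative vectors by constantly many sums and multiplications with $\bar G$ and $\bar L$. Then in time $\widetilde O(kn^2)$ we can compute a quantity $\operatorname{est}(x)$ with
$$x\le\operatorname{est}(x)\le O(1)\,x.$$
We use polylogarithmically many such estimates, and assume below that all are correct.

### 4.1 A solver with bounded iterates

**Lemma 4.1.** Let $Z\in\mathbb R^{r\times d}$ have absolute row sums at most $1$, and let $\lambda_v\ge\max\{1,\sum_u|Z_{uv}|\}$. Equip $\mathbb R^d$ with the inner product $\langle s,s'\rangle=\sum_vs_vs'_v/\lambda_v$ and its norm $\|\cdot\|$. Suppose we are given a row vector $z$ that equals $x^*Z$ for some unknown probability vector $x^*$.

After linear-time preprocessing of the nonzero entries of $Z$, we can compute in time $\widetilde O(r+d+T)$ a probability vector $\hat x$ with
$$\mathbb E\|\hat xZ-z\|^2\le(20+64\ln r)/T.$$

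*Proof.* For a vector $y$ with $\|y\|_1\le1$, a *draw from $y$* equals $\operatorname{sign}(y_v)e_v^T$ with probability $|y_v|$, and is zero with the remaining probability. It has mean $y$ and norm at most $1$.

Put $\eta=1/(8T)$, $w_0=(1,\dots,1)$ and $s_0=0$. For $t=0,\dots,T-1$, let $x_t=w_t/\|w_t\|_1$ and do the following.

1. Sample $u_t\sim x_t$. Take independent draws $\xi_t$ from $Z_{u_t\bullet}$ and $\zeta_t$ from $z$. Set $s_{t+1}=s_t+\xi_t-\zeta_t$.
2. If $s_t\neq0$, pick a pair $(u,v)$ with probability $s_{t,v}^2|Z_{uv}|/(\lambda_v^2\|s_t\|^2)$. These probabilities sum to at most $1$. Set
$$c_t=\operatorname{sign}(Z_{uv})\frac{\lambda_v\|s_t\|^2}{s_{t,v}}\,e_u,$$
or $c_t=0$ if no pair is picked.
3. For every $u$, set $w_{t+1,u}=w_{t,u}(1-\eta c_{t,u}+\eta^2c_{t,u}^2)$.

Output $\hat x=\frac1T\sum_te_{u_t}^T$.

Each iteration changes $O(1)$ coordinates. It costs logarithmic time if we keep binary trees of partial sums for $w_{t,u}$ and for $s_{t,v}^2/\lambda_v$, together with sampling tables for $z$ and for the rows and columns of $Z$.

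Conditionally on the earlier iterations, every $u$ satisfies
$$\mathbb E[c_{t,u}]=\langle Z_{u\bullet},s_t\rangle,\qquad\mathbb E[c_{t,u}^2]\le\|s_t\|^2.\tag{4}$$
For all real $y$ we have $1-y+y^2>0$ and $(1-y+y^2)(1+y+y^2)\ge1$. Hence $\ln(1-y+y^2)\ge-y-y^2$. Writing $c_j^2$ for the entry-wise square, we obtain for every $t\le T$
$$\sum_{j<t}x^*(-\eta c_j-\eta^2c_j^2)\le\sum_ux_u^*\ln w_{t,u}\le\ln\|w_t\|_1\le\ln r+\sum_{j<t}x_j(-\eta c_j+\eta^2c_j^2).$$
Let $\sigma=\max_{t\le T}\mathbb E\|s_t\|^2$, which is finite. Taking expectations and using (4) gives
$$\sum_{j<t}\mathbb E\langle x_jZ-z,s_j\rangle\le\frac{\ln r}{\eta}+2\eta T\sigma.$$
On the other hand, step 1 gives
$$\mathbb E\|s_{j+1}\|^2\le\mathbb E\|s_j\|^2+2\,\mathbb E\langle x_jZ-z,s_j\rangle+4.$$
Summing yields $\sigma\le4T+16T\ln r+\sigma/2$, so $\sigma\le T(8+32\ln r)$.

Finally,
$$T(\hat xZ-z)-s_T=\sum_t\big[(Z_{u_t\bullet}-\xi_t)-(z-\zeta_t)\big]$$
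is a sum of martingale differences, each with second moment at most $2$. Therefore $\mathbb E\|\hat xZ-z\|^2\le2(\sigma+2T)/T^2$, which is the claim. ∎

For a positive column vector $h$, define the row vector
$$\kappa(h)=(1/h)^T+\big(1/(\bar Lh)\big)^T\bar L.$$
It is decreasing in $h$, and $\kappa(h)h=2d$. Call a pair $(h,p)$ *admissible* if $p\ge\kappa(h)$. For such a pair, put
$$\|y\|_{h,p}^2=\sum_vy_v^2h_v/p_v.$$
Cauchy–Schwarz and the inequality $p_v\ge1/h_v$ give, respectively,
$$\bar yh\le\sqrt{ph}\,\|y\|_{h,p},\qquad\|y\|_{h,p}^2\le\sum_v(y_vh_v)^2.\tag{5}$$

**Lemma 4.2.** There is $\tau=O(\sqrt{\log d})$ with $\tau\ge1$ such that the following holds. Suppose we are given $R\in\mathbb R^{n\times d}$, an admissible pair $(h,p)$, a vector $\mu\ge\overline{RG}\,\bar Lh$, and integers $T_i\ge1$. In time $\widetilde O(kn^2+\sum_iT_i)$ we can compute $X$ such that, with high probability,
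$$\bar X\bar Lh\le\mu\qquad\text{and}\qquad\|(R-XL)_{i\bullet}\|_{h,p}\le\frac{\tau\mu_i}{\sqrt{T_i}}\quad\text{for all }i.$$

*Proof.* The matrix $Z_0=\operatorname{diag}(\bar Lh)^{-1}L\operatorname{diag}(h)$ has absolute row sums $1$. Stack $Z_0$ and $-Z_0$ to form $Z$. By admissibility, $\lambda_v=2p_vh_v$ satisfies the hypothesis of Lemma 4.1.

Fix a row $i$. If $\mu_i=0$ then $R_{i\bullet}=0$, and we take $X_{i\bullet}=0$. Otherwise put $z=R_{i\bullet}\operatorname{diag}(h)/\mu_i$. Then $z=yZ_0$ for
$$y=R_{i\bullet}G\operatorname{diag}(\bar Lh)/\mu_i,$$
and $\|y\|_1\le1$. So $z$ is a convex combination of the rows of $Z$.

Let $(\hat x^+,\hat x^-)$ be the output of Lemma 4.1 with $T=T_i$, and set
$$X_{i\bullet}=\mu_i(\hat x^+-\hat x^-)\operatorname{diag}(\bar Lh)^{-1}.$$
Then $\bar X_{i\bullet}\bar Lh\le\mu_i$, and $\|(R-XL)_{i\bullet}\|_{h,p}^2=2\mu_i^2\|\hat xZ-z\|^2$. By Markov's inequality, for a suitable $\tau$ the row meets the claim with $\tau/2$ in place of $\tau$ with probability at least $1/2$.

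Generate $O(\log(n/\delta))$ independent candidates for $X$. Each matrix $(R-XL)\operatorname{diag}(\sqrt{h_v/p_v})$ can be multiplied with a vector in time $O(kn^2)$. Lemma 2.3 therefore estimates all residual norms within a factor $2$. For each row, keep the candidate with the smallest estimate. ∎

### 4.2 Three-factor decomposition

Fix $\gamma\ge0$. We will use $\gamma=0$ classically and $\gamma=1/k$ quantumly. Define
$$\Gamma=\bar G+\gamma\bar G\bar L\bar G,\qquad a=\mathbf 1^TU\Gamma\bar L,\qquad b=\bar L\Gamma V\mathbf 1,$$
and
$$Q_1=\mathbf 1^TU\Gamma b=W_1+2\gamma W_2+\gamma^2W_3,\qquad Q_2=a\bar Gb=W_2+2\gamma W_3+\gamma^2W_4.$$
By (3),
$$\begin{aligned}\gamma=0:&\quad Q_1=O(k\Phi_3),\quad Q_2=O(k^2\Phi_5);\\ \gamma=1/k:&\quad Q_1=O(k\Phi_7),\quad Q_2=O(k^2\Phi_9).\end{aligned}\tag{6}$$

**Definition 4.3.** A *left solver* takes an admissible pair $(h,p)$ and returns $X\in\mathbb R^{n\times d}$ with $\mathbf 1^T\bar X\bar Lh=O(ah)$. Its *errors* are $\rho_i=\|(U-XL)_{i\bullet}\|_{h,p}$.

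A *right solver* takes a positive row vector $g$ and a column vector
$$q\ge\kappa'(g):=(1/g)^T+\bar L\big(1/(g\bar L)\big)^T.$$
It returns $Y\in\mathbb R^{d\times n}$ with $g\bar L\bar Y\mathbf 1=O(gb)$. Its errors are $\rho'_j=\|(V-LY)_{\bullet j}\|_{g,q}$.

A right solver is a left solver for the product $A_k^T\cdots A_1^T$, so it is enough to construct left solvers.

**Theorem 4.4** (Three-factor decomposition). There is an algorithm that uses time $\widetilde O(kn^2)$ and at most one call to each solver, on inputs with $ah=O(Q_2)$ and $gb=O(Q_2)$. With high probability, it either correctly reports that $P=0$, or returns $B_1,B_2,B_3$ with $O(kn^2)$ nonzero entries such that
$$\|\bar B_1\bar B_2\bar B_3\|_{1,1}=O(Q_1),\qquad|(P-B_1B_2B_3)_{ij}|\le\frac{d}{Q_2}\,\rho_i\rho'_j\quad\text{for all }i,j.$$

*Proof.* We have $\|P\|_{1,1}\le Q_1\le Q_2$. If $\operatorname{est}(Q_1)=0$, report $P=0$. Otherwise put
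$$Q=\operatorname{est}(Q_2),\qquad\alpha=\frac Qd,\qquad\beta=\frac{Q}{\operatorname{est}(Q_1)},\qquad\zeta=\frac{Q}{\operatorname{est}(a\mathbf 1+\mathbf 1^Tb)}.$$

*Base weights.* Define the positive vectors
$$h_0=\operatorname{est}(\bar Gb)+\zeta\mathbf 1,\qquad g_0=\operatorname{est}(a\bar G)+\zeta\mathbf 1^T,\qquad p=\kappa(h_0),\qquad q=\kappa'(g_0).$$
Then $ah_0=O(Q)$ and $g_0b=O(Q)$. Moreover,
$$p\bar Gb\le ph_0=2d,\qquad a\bar Gq\le g_0q=2d.\tag{7}$$

*The right factor.* Let
$$g=g_0+\alpha\operatorname{est}(p\bar G)+\beta\operatorname{est}(\mathbf 1^TU\Gamma).$$
Since $g\ge g_0$, we have $q\ge\kappa'(g)$. By (7), $gb=O(Q+\alpha d+\beta Q_1)=O(Q)$. Call the right solver on $(g,q)$ to obtain $Y$. Because $\beta a\le g\bar L$,
$$\beta\,a\bar Y\mathbf 1\le g\bar L\bar Y\mathbf 1=O(Q).\tag{8}$$

*The left factor.* Let
$$h=h_0+\alpha\operatorname{est}(\bar Gq)+\beta(\bar Y\mathbf 1+V\mathbf 1).$$
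Since $h\ge h_0$, the pair $(h,p)$ is admissible. By (7), (8) and $aV\mathbf 1\le Q_1$, we have $ah=O(Q)$. Call the left solver on $(h,p)$ to obtain $X$. Then
$$\beta\,\mathbf 1^T\bar X\bar L(\bar Y\mathbf 1+V\mathbf 1)\le\mathbf 1^T\bar X\bar Lh=O(Q).\tag{9}$$

*The output.* Return
$$B_1=\begin{pmatrix}X&U\end{pmatrix},\qquad B_2=\begin{pmatrix}-L&I\\I&0\end{pmatrix},\qquad B_3=\begin{pmatrix}Y\\V\end{pmatrix}.$$
Their product is $XV+UY-XLY$, and $\bar B_1\bar B_2\bar B_3=\bar XV+U\bar Y+\bar X\bar L\bar Y$. Since $\bar L\ge I$ and $a\ge\mathbf 1^TU$, equations (8) and (9) bound the sum of the entries of this matrix by $O(Q/\beta)=O(Q_1)$.

*The error.* Put $E=U-XL$ and $F=V-LY$. By (1), the error matrix is $EGF$. Cauchy–Schwarz over the pairs $(u,v)$ gives
$$|(EGF)_{ij}|\le\sum_{u,v}|E_{iu}|\bar G_{uv}|F_{vj}|\le\Big(\sum_uE_{iu}^2\frac{(\bar Gq)_u}{p_u}\Big)^{1/2}\Big(\sum_vF_{vj}^2\frac{(p\bar G)_v}{q_v}\Big)^{1/2}.$$
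By construction, $\alpha\bar Gq\le h$ and $\alpha p\bar G\le g$. The right-hand side is therefore at most $\rho_i\rho'_j/\alpha\le d\rho_i\rho'_j/Q_2$. ∎

### 4.3 Classical algorithm

**Theorem 4.5.** With high probability, the Frobenius problem can be solved in time
$$\widetilde O\Big(kn^2+\frac{k^3n\Phi_5}{\varepsilon}+\frac{k^2\Phi_3^2}{\varepsilon^2}\Big).$$
The max-norm problem can be solved within the same bound, with $\Psi_r$ in place of $\Phi_r$.

*Proof.* Take $\gamma=0$ and a budget $N$. Our left solver computes $\mu=\operatorname{est}(U\bar G\bar Lh)$, so that $\|\mu\|_1=O(ah)$. It then applies Lemma 4.2 with $R=U$ and $T_i=\lceil N\mu_i/\|\mu\|_1\rceil$. This takes time $\widetilde O(kn^2+N)$ and gives
$$\sum_i\rho_i^2\le\tau^2\|\mu\|_1^2/N.$$
Use this solver and its transpose in Theorem 4.4. Then
$$\|P-B_1B_2B_3\|_F\le\frac d{Q_2}\|\rho\|_2\|\rho'\|_2=O\Big(\frac{\tau^2dQ_2}{N}\Big).$$
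This is at most $\varepsilon/2$ for a suitable $N=\Theta(\tau^2d\operatorname{est}(Q_2)/\varepsilon)$. By (2), we can approximate $B_1B_2B_3$ to error $\varepsilon/2$ in time $\widetilde O(kn^2+Q_1^2/\varepsilon^2)$. Substituting (6) proves the first claim.

For the max-norm problem, maintain a rectangle $\mathcal I\times\mathcal J$ of unfinished entries, initially all of them. Set the other rows of $A_1$ and the other columns of $A_k$ to zero, and let $t=\max\{|\mathcal I|,|\mathcal J|\}$. By Cauchy–Schwarz, the value of $\Phi_r$ for this restricted product is at most $\sqrt t\,\Psi_r$. We can therefore approximate it to Frobenius error $\varepsilon\sqrt t/4$ within the claimed time.

Consider the $t$ rows of the rectangle if $|\mathcal I|=t$, and its $t$ columns otherwise. At least three quarters of these lines have $\ell_2$-error at most $\varepsilon/2$. Estimate all their errors by Lemma 2.3, in time $\widetilde O(kn^2)$, and accept the lines whose estimate is at most $\varepsilon$.

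Every accepted entry has error at most $\varepsilon$. Removing the accepted lines divides the area of the rectangle by at least four, so $O(\log n)$ rounds suffice. ∎

Since $k^3n\Phi_5/\varepsilon\le k^4n^2+k^2\Phi_5^2/\varepsilon^2$, and likewise for $\Psi_5$, the classical half of Theorem 1.2 follows.

### 4.4 Quantum algorithm

The classical solver leaves larger residuals in heavier rows. For the max-norm we want them to be uniformly small. We achieve this with one step of iterative refinement, as in sequential Monte Carlo [Hal62], where the intermediate residual is measured quantumly.

**Lemma 4.6.** Let $\gamma=1/k$ and $N\ge\tau^2k^2nd$. There is a left solver in the circuit model with run-time $\widetilde O(N)$ whose errors satisfy, with high probability,
$$\max_i\rho_i=O\big(\tau^2k\sqrt d\;ah/N\big).$$

*Proof.* Put
$$h'=h+\gamma\operatorname{est}(\bar G\bar Lh),\qquad\mu=\operatorname{est}(U\bar G\bar Lh'),\qquad\theta=\frac{\|\mu\|_1}{N},\qquad T_i=d+\Big\lceil\frac{\mu_i}{\theta}\Big\rceil.$$
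Then $\|\mu\|_1=O(ah)$, $\mu_i\le\theta T_i$ and $\sum_iT_i\le3N$.

*First solve.* Apply Lemma 4.2 to $U$, the pair $(h',\kappa(h'))$ and $\mu$. Call the output $X_1$, and let $E=U-X_1L$. By (5),
$$(\bar Eh')_i\le\sqrt{2d}\,\frac{\tau\mu_i}{\sqrt{T_i}}\le\tau\theta\sqrt{2dT_i}.$$

*Measuring the residual.* For the two factors $X_1$ and $L\operatorname{diag}(h')$, the quantity $W$ equals $\mathbf 1^T\bar X_1\bar Lh'\le\|\mu\|_1$. Theorem 3.2 approximates their product to max-norm error $\theta$ in time $\widetilde O(kn^2+N)$. This yields an explicit matrix $E'$ with
$$|E'_{iv}-E_{iv}|\,h'_v\le\theta\quad\text{for all }i,v.$$

*Second solve.* Let $\mu'=k\,\overline{E'}h'$. Since $kh'\ge\bar G\bar Lh$, we have $\mu'\ge\overline{E'G}\,\bar Lh$. Since $T_i\ge d$,
$$\mu'_i\le k\big(\tau\theta\sqrt{2dT_i}+d\theta\big)\le3k\tau\theta\sqrt{dT_i}.$$
Apply Lemma 4.2 to $E'$, the pair $(h,p)$ and $\mu'$, with the same $T_i$. Call the output $X_2$, and return $X=X_1+X_2$.

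We have $U-XL=(E-E')+(E'-X_2L)$. By (5) and $h\le h'$, each row of the first term has $\|\cdot\|_{h,p}$-norm at most $\theta\sqrt d$. Each row of the second has norm at most $\tau\mu'_i/\sqrt{T_i}\le3k\tau^2\theta\sqrt d$. This proves the error bound.

Finally, Cauchy–Schwarz and the assumption on $N$ give
$$\mathbf 1^T\bar X\bar Lh\le\|\mu\|_1+\|\mu'\|_1\le\|\mu\|_1+3k\tau\theta\sqrt{3ndN}\le7\|\mu\|_1=O(ah).\qquad∎$$

**Theorem 4.7.** In the circuit model, the max-norm problem can be solved with high probability in time
$$\widetilde O\Big(k^3n^2+k^3n\sqrt{\frac{\Phi_9}{\varepsilon}}+\frac{k\Phi_7}{\varepsilon}\Big).$$

*Proof.* Use the solver of Lemma 4.6 and its transpose in Theorem 4.4. Then
$$\|P-B_1B_2B_3\|_{\max}=O\big(\tau^4k^2d^2Q_2/N^2\big).$$
This is at most $\varepsilon/2$ for a suitable
$$N=\Theta\Big(\tau^2k^2nd+\tau^2kd\sqrt{\operatorname{est}(Q_2)/\varepsilon}\Big).$$
Theorem 3.2 approximates $B_1B_2B_3$ to max-norm error $\varepsilon/2$ in time $\widetilde O(kn^2+Q_1/\varepsilon)$. Now substitute (6). ∎

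The middle term is the geometric mean of $k^5n^2$ and $k\Phi_9/\varepsilon$. This gives the quantum max-norm bound of Theorem 1.2. Replacing $\varepsilon$ by $\varepsilon/n$ gives the Frobenius bound.

## 5 Complexity comparison

**Cancellation.** Start from arbitrary stochastic matrices of dimension $n/2$. Replace each entry $x$ by $x$ times a planar rotation through an odd multiple of $\pi/4$, chosen freely for each entry. Every resulting factor has absolute row sums $\sqrt2$.

Every row of a partial product is a convex combination of unit vectors with at most two nonzero coordinates. Its absolute sum is therefore at most $\sqrt2$ as well. Hence
$$W=2^{k/2}n,\qquad\Phi_r\le2^{r/2}n.$$
Take $k=\lceil2\log_2n\rceil$. At Frobenius error $1$, the classical bound drops from $\widetilde O(n^4)$ to $\widetilde O(n^2)$. At max-norm error $1/n$, the quantum bound drops from $\widetilde O(n^3)$ to $\widetilde O(n^2)$. Both new bounds are near-linear in the input size, and lie below the $n^{9/4+o(1)}$ bound for exact multiplication.

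A special-purpose algorithm could exploit the structure of this family, but Theorem 1.2 assumes no structure. It even allows splittings into more blocks to be arbitrarily heavy. For example, alternate the row $(K,K)$ with the column $(1,-1)^T$ nine times, where $K>0$. This product has $\Phi_9=0$ and $\Phi_{10}=(2K)^9$.

**The classical max-norm bound.** We always have
$$\sum_im_ir_i\le\min\big\{W\|M\|_{\max},\ \|M\|_{1,2}^2\big\}.$$
Let $M$ be the direct sum of an all-ones matrix of dimension $n-1$ and the scalar $n$. Then the left side is $\Theta(n^2)$, while both terms on the right are $\Theta(n^3)$.

For two doubly stochastic matrices with diagonal entries at least $1/2$, both earlier classical bounds are $\Theta(n/\varepsilon^2)$. At $\varepsilon=n^{-3/4}$ this is $n^{5/2}$, whereas Theorem 3.1 gives $\widetilde O(n^2)$.
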